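# Truncated Conjugate Gradients as an SGD Preconditioner: Loss of Definiteness, Exact Noise Floors, and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware preconditioners for stochastic gradient descent (SGD) are often applied by running a fixed number of conjugate gradient (CG) iterations on the stochastic gradient. We ask which preconditioner this produces late in training, and what loss it reaches. For noisy quadratics with high-dimensional noise and small learning rates, one convex program answers both questions. The preconditioner settles at the best positive *semidefinite* polynomial approximation of the inverse curvature matrix, and the excess loss settles at half the total Lagrange multiplier of the positivity constraint. If the unconstrained approximation is positive definite, the usual rate–floor behavior holds. If it is indefinite, the limiting preconditioner is singular and the loss has a floor that does not decrease with the learning rate. This happens with exact curvature and unbiased Gaussian noise, and one outlying eigenvalue causes it for every even CG budget. The floor is at most $K/16$, where $K$ is the preconditioned noise level of the exact solve. The constant $1/16$ is sharp for every budget of at least two iterations.

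## 1 Introduction

The late stage of SGD is usually described by a contraction rate and a noise floor (Bottou et al., 2018). Scott et al. (2026) express both in the geometry of a fixed symmetric positive definite (SPD) preconditioner $M$. For unbiased gradients and a small learning rate $\alpha$, their bound is

$$
\mathbb E[F(w_k)-F_*]\le \frac{\alpha\hat L_M K_M}{2\hat c_M}+(1-\alpha\hat c_M)^{k-1}\Big(F(w_1)-F_*-\frac{\alpha\hat L_M K_M}{2\hat c_M}\Big). \tag{1}
$$

Here $\hat c_M$ and $\hat L_M$ bound the spectrum of the preconditioned Hessian, and $K_M$ measures the gradient noise in the $M^{-1}$-norm. The floor is proportional to $\alpha$, and diminishing learning rates remove it.

The curvature-aware methods in their neural network experiments run 5 or 20 CG iterations at each step. To compare these methods with the theory, Scott et al. measure the reduction in smoothness and in noise. They take the Polyak–Łojasiewicz (PL) constant, which equals $\hat c_M$ for a strongly convex quadratic, to be unaffected.

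However, $m$ iterations of CG multiply the gradient by a polynomial in the Hessian $H$, and that polynomial depends on the gradient. The update is

$$
w_{k+1}=w_k-\alpha_k\,q^{(k)}(H)\,g_k,\qquad \deg q^{(k)}\le m-1. \tag{2}
$$

The matrix $q^{(k)}(H)$ plays the role of $M^{-1}$, but it evolves with the iterates and need not be positive definite. This leads to our question: *which preconditioner does truncated CG select in the long run, and what are its PL constant and noise floor?*

**Main contributions.** We answer this question for noisy quadratics, with or without damping, when the noise is spread over many directions and the learning rate is small.

1. **The limiting preconditioner and the exact floor.** The polynomial $q^{(k)}$ settles at the solution of a least-squares problem constrained by $q(H)\succeq0$. The excess loss settles at an explicit value $\Phi$ given by the multipliers (Theorem 3.3). The result holds from every initial point, and time tends to infinity at fixed dimension.

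2. **A criterion for convergence.** The sign of one number $\hat c$, computed from the Hessian and the noise covariance, separates two regimes. If $\hat c>0$, a bound of the form (1) holds (Theorem 3.2). If $\hat c<0$, the limiting PL constant is zero and $\Phi>0$.

3. **A sharp universal bound.** We prove $\Phi\le K/16$, and the constant is optimal for each $m\ge2$ (Theorem 3.4). We also give explicit examples in both regimes.

The distinction matters when very small training losses are required, as in scientific machine learning. In the second regime, lowering the learning rate does not deliver them.

## 2 Related work

Truncated CG is the inner solver of Hessian-free optimization (Martens, 2010). Bollapragada et al. (2019) analyze a fixed number of CG steps with exact gradients and subsampled Hessians. O'Leary-Roseberry et al. (2019) allow sampled gradients and obtain upper bounds with an additive sampling error. The Newton–CG guarantees surveyed by Berahas et al. (2026) impose accuracy conditions on the gradient and on the inner solve. Korbit and Zanon (2026) treat diminishing learning rates, assuming uniformly positive preconditioners and, for inexact solves, residual and summability conditions. These results give sufficient conditions and upper bounds. We determine the limit itself when the batch size and the CG budget both stay fixed. To our knowledge, this limit has not been identified before.

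Tatzel et al. (2024) and Nayak et al. (2026) use a second mini-batch to reduce the bias caused by estimating the gradient and the geometry from the same data. Our floor is unchanged when the CG polynomial comes from an independent batch.

The nonlinearity of CG is classical (Liesen and Strakoš, 2013). In partial least squares, its filter factors are known to leave $[0,1]$ (Butler and Denham, 2000; Lingjærde and Christophersen, 2000). Least-squares polynomial preconditioners for a prescribed weight, and their definiteness, were studied by Johnson et al. (1983) and Saad (1985). Those works concern a single linear system, with no feedback from an outer iteration.

The closest idea is due to Cohen et al. (2024). Within their central-flow model, the stationary preconditioner of RMSProp solves a convex program whose dual variable describes the oscillations. Their constraint is the upper stability limit set by the learning rate. Ours is positivity, which survives as the learning rate vanishes, and we prove the limit for the stochastic iteration itself. Collins-Woodfin et al. (2024) derive exact high-dimensional dynamics for scalar adaptive learning rates.

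Our proof adapts Volterra's Lyapunov function and the use of average growth rates in population dynamics (Hofbauer and Sigmund, 1998). That noise prevents convergence to unstable equilibria is well known (Pemantle, 1990). We need, and prove, a time-averaged statement that is uniform in the dimension.

## 3 CG-preconditioned SGD convergence analysis

We first give the assumptions and the convex program, and then treat the two regimes. All proofs are in Appendix C.

### 3.1 Setting and the design problem

**Curvature assumptions.** CG is applied to the Hessian, possibly with damping.

**Assumption 1 (Quadratic model).** $F(w)=F_*+\frac12(w-w^*)^\top H(w-w^*)$ on $\mathbb R^d$. CG uses $A=H+\tau I$ with $\tau\ge0$, and $I\preceq H\preceq A\preceq\kappa I$.

We work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and set $t_i=\lambda_i+\tau$. Let $\mathcal P$ be the space of real polynomials of degree at most $m-1$. For $v\in\mathcal P$, write $v_i=v(\lambda_i)$, and let $|v|$ be the Euclidean norm of its coefficients.

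**Noise assumptions.** The stochastic gradient is $g_k=\nabla F(w_k)+\zeta_k$, and $w_1$ is deterministic.

**Assumption 2 (Moment bounds).** The $\zeta_k$ are independent copies of a centered vector $\zeta$ with covariance $\Sigma\succ0$. Put

$$
\sigma_i^2=\Sigma_{ii},\qquad K=\operatorname{tr}(A^{-1}\Sigma),\qquad \delta=\|\Sigma\|/K .
$$

There is a constant $B$ such that $\mathbb E\zeta_i^4\le B\sigma_i^4$ for every coordinate $i$, and $\operatorname{Var}(\zeta^\top H^j\zeta)\le B\delta K^2$ for $0\le j\le 2m-1$.

**Assumption 3 (Spectral spread).** There is $\omega>0$ such that

$$
\|v\|_\Sigma^2:=\sum_i\sigma_i^2t_iv_i^2\ \ge\ \omega K|v|^2\qquad\text{for all }v\in\mathcal P .
$$

Gaussian noise satisfies Assumption 2 with $B=3\kappa^{4m}$. The number $1/\delta$ is an effective dimension of the noise. For the least-squares model $\Sigma=\sigma^2H$, we have $\delta\le\kappa^2/d$. Assumption 3 says that the noise occupies at least $m$ separated parts of the spectrum.

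Throughout, $C$ denotes a positive constant that depends only on $(m,\kappa,B,\omega)$ and may change from line to line. It never depends on $d$.

**The iteration.** In the *one-batch* method, $q^{(k)}(H)g_k$ is the output of $m$ CG iterations for $As=g_k$, started at zero. In the *two-batch* method, $q^{(k)}$ is the CG polynomial of an independent stochastic gradient at $w_k$, and it is then applied to $g_k$.

For $\eta\in(0,1)$, call a run **$\eta$-admissible** if its deterministic learning rates and its noise satisfy

$$
\delta\le\eta,\qquad 0<\alpha_1\le\eta,\qquad 0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\eta\quad(k\ge1), \tag{3}
$$

and one of the following holds:

- **(a)** it uses one batch, the noise is Gaussian, and $\Sigma$ is diagonal in the chosen eigenbasis;
- **(b)** it uses two batches;
- **(c)** it uses one batch and a fixed learning rate $\alpha$, with $\delta\le\eta\alpha$.

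Condition (3) implies $\sum_k\alpha_k=\infty$. It allows small fixed rates, and harmonic rates $\beta/(\gamma+k)$ with $\beta\ge1/\eta$ and $\gamma$ large. Cases (b) and (c) allow non-Gaussian noise whose covariance does not commute with $H$.

**The design problem.** Measure a polynomial preconditioner by its error on the noise:

$$
J(q)=\tfrac12\,\mathbb E\|q(H)\zeta-A^{-1}\zeta\|_A^2=\tfrac12\sum_i\sigma_i^2t_i\,(q_i-1/t_i)^2 .
$$

The least error compatible with a PL constant of at least $c$ is

$$
\mathcal E(c)=\min\{J(q):\ q\in\mathcal P,\ \ Hq(H)\succeq cI\},\qquad c\in\mathbb R. \tag{4}
$$

This is a strictly convex quadratic program in $m$ variables. Let $q^*$ be its solution at $c=0$. Let $q^0$ be the unconstrained minimizer of $J$, and put

$$
\hat c=\lambda_{\min}\big(Hq^0(H)\big).
$$

**Lemma 3.1.** *Under Assumptions 1–3, $q^*(0)\ge1/\kappa$, the function $\mathcal E$ is differentiable at $0$, and*

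$$
\Phi:=\tfrac12\mathcal E'(0)=\frac12\sum_i\sigma_i^2\,(1-t_iq_i^*)\,\frac{q_i^*-q^*(0)}{\lambda_i\,q^*(0)} . \tag{5}
$$

*Moreover, $C^{-1}K[-\hat c]_+\le\Phi\le CK[-\hat c]_+$, where $[a]_+=\max\{a,0\}$.*

Thus $\Phi>0$ exactly when $q^0(H)$ has a negative eigenvalue.

### 3.2 Convergence in the positive definite regime

**Theorem 3.2.** *Under Assumptions 1–3, there is a constant $C$ with the following property. If $\hat c>0$ and $\eta\le\hat c^2/C$, every $\eta$-admissible run satisfies, for all $k$,*

$$
\mathbb E[F(w_k)-F_*]\le C\prod_{j<k}\Big(1-\frac{\alpha_j\hat c}{C}\Big)\big(F(w_1)-F_*\big)+\frac{C\alpha_kK}{\hat c}.
$$

In this regime, truncated CG behaves like a fixed SPD preconditioner. A fixed learning rate gives linear convergence to a floor of order at most $\alpha K/\hat c$. Admissible harmonic rates give $\mathcal O(1/k)$ convergence.

### 3.3 The limiting preconditioner and the exact floor

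The main result needs no sign condition. Write

$$
\langle a_k\rangle_N=\frac{\sum_{k\le N}\alpha_ka_k}{\sum_{k\le N}\alpha_k}
$$

for the time average of a sequence.

**Theorem 3.3 (Long-run behavior).** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $(\varepsilon,m,\kappa,B,\omega)$, such that under Assumptions 1–3 every $\eta$-admissible run, from any $w_1$, satisfies*

$$
\limsup_{N\to\infty}\big\langle\mathbb E\,|F(w_k)-F_*-\Phi|\big\rangle_N\le\varepsilon K, \tag{6}
$$

$$
\limsup_{N\to\infty}\big\langle\mathbb E\,\|q^{(k)}(H)-q^*(H)\|\big\rangle_N\le\varepsilon, \tag{7}
$$

$$
\limsup_{N\to\infty}\big\langle\mathbb E\,\nabla F(w_k)^\top q^*(H)\nabla F(w_k)\big\rangle_N\le\varepsilon K. \tag{8}
$$

*If $\Phi>\varepsilon K$, then $\mathbb P(w_k\to w^*)=0$.*

The absolute value in (6) is inside both averages. The loss therefore stays close to $F_*+\Phi$ most of the time, and $\Phi$ does not depend on the learning rate.

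Suppose $\hat c<0$. Then a constraint in (4) is active at $c=0$, so the limiting preconditioner $q^*(H)$ is singular and its PL constant is zero. By (8), the gradient is small in the seminorm defined by this preconditioner, even though the excess loss stays near $\Phi$. The remaining error lies near the zeros of $q^*$, of which there are at most $m-1$.

The mechanism is as follows. Near $w^*$ the gradient is mostly noise, so CG selects approximately $q^0$. Along an eigenvector with $q^0(\lambda_i)<0$, the mean update points away from the minimizer. The error in that direction grows until it carries enough weight to change the CG polynomial, and growth stops when the polynomial vanishes at $\lambda_i$. At that point the CG normal equations are the optimality conditions of (4), with the squared coordinates of $\nabla F$ as multipliers for the constraints $q_i\ge0$.

The next theorem shows how large the floor can be.

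**Theorem 3.4 (Sharp bound).** *Under Assumptions 1–3, $\Phi=0$ if $m=1$, and for every $m$,*

$$
\Phi\le K/16 .
$$

*For each $m\ge2$, the supremum of $\Phi/K$ over all problems is $1/16$. It is approached by problems with $\tau=0$ and Gaussian noise of covariance $\sigma^2H$, in which $\delta$ can be made arbitrarily small with $\kappa$, $B$, $\omega$ and $\Phi/K$ fixed.*

For comparison, exact undamped solves with a fixed rate $\alpha$ have stationary excess loss $\alpha K/(4-2\alpha)$. In the worst case, truncated CG with a vanishing learning rate is therefore as inaccurate as Newton's method with the fixed rate $2/9$.

### 3.4 Consequences for preconditioner design

- *Batch size.* Rescaling $\Sigma$ rescales $\Phi$ and leaves $\hat c$ unchanged. A larger batch lowers the floor but does not change the regime.
- *Independent or frozen coefficients.* The two-batch method has the same floor. Freezing the polynomial at $q^0$ is worse when $\hat c<0$, because the resulting linear iteration is unstable.
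- *Enforcing positivity.* For any $c>0$, the solution of (4) is a fixed SPD preconditioner that can be applied within the same budget of Hessian–vector products. The bound (1) applies to it.

## 4 Diagnostic quadratic models

The following examples are analytic. We report no numerical experiments.

### 4.1 Three eigenvalues

Let $\tau=0$ and $\zeta\sim\mathcal N(0,\sigma^2H)$. Let $H$ have eigenvalues $1$, $2$, $4$ with multiplicities $n$, $n$, $1$. For $m=2$ and $n\ge50$, Appendix C.2.4 gives

$$
q^*(\lambda)=\frac7{25}(4-\lambda),\qquad \Phi=\frac{\sigma^2}{2}\Big(\frac n{50}-1\Big). \tag{9}
$$

Take $n$ large and an admissible harmonic schedule. With one CG iteration, the method converges by Theorem 3.2. With three, the solve is exact and the method again converges. With two, it almost surely fails to converge, although the condition number is only $4$.

### 4.2 A log-uniform spectrum and one outlier

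The diagnostic model of Scott et al. has a log-uniform spectrum and noise covariance proportional to $H$. Take $\lambda_i=\kappa^{(i-1)/(d-1)}$ with $\kappa>1$, $\Sigma=\sigma^2H$ and $\tau=0$. As $d\to\infty$, the weights $\sigma_i^2/K$ converge to a multiple of Lebesgue measure on $[1,\kappa]$. By the normal equations (10) below, $1-\lambda q^0(\lambda)$ converges to the Legendre polynomial $P_m$, shifted to this interval and normalized at $0$. Since $|P_m|\le P_m(1)=1$ on $[-1,1]$,

$$
\hat c\ \longrightarrow\ 1-1\Big/P_m\Big(\frac{\kappa+1}{\kappa-1}\Big)>0 .
$$

For every fixed $m$, this model is thus in the positive definite regime when $d$ is large. One additional eigenvalue can change that, for this or any other bulk spectrum.

**Proposition 4.1.** *Under Assumptions 1–3, there is a constant $C$ such that if $m$ is even, $t_d\ge3t_{d-1}$ and $\delta\le1/C$, then $\Phi\ge K/C$.*

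Large outlying eigenvalues are commonly observed in neural network Hessians (Ghorbani et al., 2019).

## 5 Conclusion

On high-dimensional noisy quadratics, truncated CG selects the best positive semidefinite polynomial preconditioner. When positivity is a binding constraint, the limiting PL constant vanishes and the multipliers determine a floor that persists as the learning rate decreases. This floor can approach, but never exceed, $K/16$. Definiteness of the CG polynomial should therefore be checked along with smoothness and noise attenuation.

Our results assume a quadratic objective, exact curvature up to damping, and additive noise. The threshold $\eta$ given by the proof is very small, so we make no claim about which regime the neural network runs of Scott et al. occupy. Three extensions remain open: a last-iterate form of Theorem 3.3, the one-batch method with diminishing rates and general noise, and curvature matrices that do not commute with the Hessian.

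# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $x_k$, $x_{k,i}$ | the gradient $\nabla F(w_k)$ and its $i$-th coordinate |
| $x^2$, $\boldsymbol\sigma^2$ | the vectors $(x_i^2)_i$ and $(\sigma_i^2)_i$ |
| $q[W]$ | the CG polynomial for weights $W$ (Appendix B) |
| $\bar q^{\,x}$ | $q[\boldsymbol\sigma^2+x^2]$, the CG polynomial for the expected weights |
| $\langle u,v\rangle_\Sigma$ | $\sum_i\sigma_i^2t_iu_iv_i$ |
| $\mathbb E_k$ | expectation given all samples drawn before step $k$ |

## B Mathematical preliminaries

For $W\in[0,\infty)^d$, let $q[W]$ be the least-degree solution in $\mathcal P$ of

$$
\sum_iW_i(1-t_iq_i)\,v_i=0\qquad\text{for all }v\in\mathcal P. \tag{10}
$$

These are the normal equations for minimizing $\sum_iW_i(\frac12t_iq_i^2-q_i)$. By the variational characterization of CG, the CG polynomial of a right-hand side $y$ is $q[y^2]$. Also, $q^0=q[\boldsymbol\sigma^2]$.

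Let $m'$ be the smaller of $m$ and the number of distinct eigenvalues with positive weight. Then

$$
1-(\lambda+\tau)\,q[W](\lambda)=\prod_{j=1}^{m'}\Big(1-\frac{\lambda+\tau}{\theta_j}\Big),\qquad \theta_j\in\operatorname{conv}\{t_i:W_i>0\}. \tag{11}
$$

Indeed, if at most $m$ distinct eigenvalues carry weight, (10) forces the left side to vanish at each of them. Otherwise the left side is the orthogonal polynomial of degree $m$ for $W$, whose zeros lie in the convex hull of the support.

Two consequences will be used repeatedly:

$$
|q[W]|\le C,\qquad y^\top q[y^2](H)\,y\ge\|y\|^2/\kappa . \tag{12}
$$

The first follows from (11). For the second, the minimum of $\sum_iy_i^2(\frac12t_iq_i^2-q_i)$ equals $-\frac12y^\top q[y^2](H)y$. The constant polynomial $1/\kappa$ gives a value at most $-\|y\|^2/(2\kappa)$.

## C Proofs

Multiplying $W$ by a positive scalar does not change $q[W]$. After rescaling $w-w^*$ and the noise, we may therefore assume $K=1$. Then $\operatorname{tr}\Sigma\le\kappa$, and $\mathbb E\|\zeta\|^4\le B\kappa^2$ by Minkowski's inequality. All runs below are $\eta$-admissible with $\eta\le1/C$ for a sufficiently large $C$. In terms of the gradient,

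$$
x_{k+1}=x_k-\alpha_kHq^{(k)}(H)(x_k+\zeta_k),\qquad F(w_k)-F_*=\frac12\sum_i\frac{x_{k,i}^2}{\lambda_i}. \tag{13}
$$

The optimality conditions for $q^*$ provide multipliers $p_i\ge0$ with

$$
p_iq_i^*=0,\qquad \sum_i\sigma_i^2(1-t_iq_i^*)v_i+\sum_ip_iv_i=0\quad(v\in\mathcal P). \tag{14}
$$

Since $p_i=p_i(1-t_iq_i^*)$, this says that $q^*=q[\boldsymbol\sigma^2+p]$. Hence (11) applies to $q^*$, with $m'=m$ by Assumption 3, and $|q^*|\le C$. Taking $v=1$ in (14) gives $\sum_ip_i\le C$.

### C.1 Auxiliary lemmas

**Lemma C.1 (Regularity and concentration).** *The maps $x\mapsto\bar q^{\,x}$ and $x\mapsto\bar q^{\,x}(H)x$ are globally $C$-Lipschitz. Moreover,*

$$
\mathbb E_k|q^{(k)}-\bar q^{\,x_k}|^2\le C\delta, \tag{15}
$$

$$
\big|\mathbb E_k[q_i^{(k)}\zeta_{k,i}]\big|\le C\sqrt\eta\,\big(|x_{k,i}|+\sqrt{\alpha_k}\,\sigma_i\big). \tag{16}
$$

*Proof.* Identify polynomials with their coefficient vectors. Let $Q\succeq\omega I$ be the Gram matrix of $\langle\cdot,\cdot\rangle_\Sigma$. Let $G_x$ have columns $A^{1/2}H^jx$ for $0\le j<m$, and put

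$$
N_x=Q+G_x^\top G_x,\qquad R_x=N_x^{-1}G_x^\top A^{-1/2}.
$$

Since $\|N_x^{-1/2}G_x^\top\|\le1$, we have $\|R_x\|\le\omega^{-1/2}$ and $\|G_xR_x\|\le1$.

Differentiate (10) with $W=\boldsymbol\sigma^2+x^2$ in a direction $e$. The derivative of $\bar q^{\,x}$ is $2R_x(I-A\bar q^{\,x}(H))e$. The derivative of $\bar q^{\,x}(H)x$ is therefore

$$
\bar q^{\,x}(H)e+2A^{-1/2}G_xR_x\big(I-A\bar q^{\,x}(H)\big)e .
$$

Both have norm at most $C\|e\|$, which proves the Lipschitz claims.

For (15), let $q=q[(x+\zeta)^2]$, and write $1-(\lambda+\tau)q(\lambda)=\sum_{l=0}^ma_l\lambda^l$. The coefficients $a_l$ are random but bounded by $C$. Subtracting the normal equations for $q$ and $\bar q^{\,x}$ gives

$$
\big(N_x(q-\bar q^{\,x})\big)_j=\sum_i(2x_i\zeta_i+\zeta_i^2-\sigma_i^2)(1-t_iq_i)\lambda_i^j .
$$

Consequently,

$$
|q-\bar q^{\,x}|\le C\sum_{l=0}^m\|R_xH^l\zeta\|+C\sum_{j=0}^{2m-1}\big|\zeta^\top H^j\zeta-\operatorname{tr}(H^j\Sigma)\big| .
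$$

The matrix $R_xH^l$ is deterministic, with $m$ rows and norm at most $C$. Hence $\mathbb E\|R_xH^l\zeta\|^2\le C\|\Sigma\|=C\delta$. Assumption 2 bounds the remaining terms, and (15) follows.

In (16), we may replace $q_i^{(k)}$ by $q_i^{(k)}-\bar q_i^{\,x_k}$, because the noise is centered. In case (b) the expectation is zero. In case (c), Cauchy–Schwarz bounds it by $C\sqrt\delta\,\sigma_i\le C\sqrt{\eta\alpha}\,\sigma_i$.

In case (a), drop the index $k$. The polynomial depends only on $|g_1|,\dots,|g_d|$, and the coordinates of $g$ are independent. We may thus replace $\zeta_i$ by

$$
\xi=\mathbb E\big[\zeta_i\,\big|\,|g_i|\big]=|g_i|\tanh\big(x_i|g_i|/\sigma_i^2\big)-x_i .
$$

If $|x_i|\ge\sigma_i$, then $\|\xi\|_{L^2}\le\sigma_i\le|x_i|$. Otherwise, $|\xi|\le|x_i|(1+g_i^2/\sigma_i^2)$ and $\mathbb Eg_i^4\le10\sigma_i^4$, so $\|\xi\|_{L^2}\le5|x_i|$. Cauchy–Schwarz and (15) complete the proof. ∎

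**Lemma C.2 (Moments).** $\limsup_k\mathbb E\|x_k\|^4\le C$.

*Proof.* Write $q^{(k)}=q[y^2]$ with $y=x_k+\zeta_k'$, where $\zeta_k'=\zeta_k$ in the one-batch method. Put $\Xi_k=\|\zeta_k\|^2+\|\zeta_k'\|^2$. Substituting $x_k=y-\zeta_k'$ and $g_k=y+\zeta_k-\zeta_k'$, and using (12) and Young's inequality, gives

$$
x_k^\top q^{(k)}(H)g_k\ge\frac{\|x_k\|^2}{2\kappa}-C\,\Xi_k .
$$

Let $S_k=F(w_k)-F_*$, so that $\|x_k\|^2/(2\kappa)\le S_k\le\|x_k\|^2/2$. Expanding the quadratic and using $\alpha_k\le1/C$, we obtain

$$
S_{k+1}\le\Big(1-\frac{\alpha_k}{2\kappa}\Big)S_k+C\alpha_k\Xi_k .
$$

Hence $\|S_{k+1}\|_{L^2}\le(1-\alpha_k/(2\kappa))\|S_k\|_{L^2}+C\alpha_k$. The claim follows from $\sum_k\alpha_k=\infty$. ∎

**Lemma C.3 (Drift).** *Define the nonnegative functions*

$$
V(x)=\sum_i\frac{1+t_iq_i^*}{\lambda_i}\,x_i^2,\qquad D(x)=\|\bar q^{\,x}-q^*\|_\Sigma^2+\sum_ix_i^2\big(t_i(\bar q_i^{\,x})^2+q_i^*\big).
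$$

*Then $C^{-1}\|x\|^2\le V(x)\le C\|x\|^2$, and*

$$
\mathbb E_kV(x_{k+1})\le V(x_k)-2\alpha_k\Big(D(x_k)+\sum_ip_i\bar q_i^{\,x_k}\Big)+C\alpha_k\sqrt\eta\,\|x_k\|^2+C\alpha_k^2 . \tag{17}
$$

*Proof.* The bounds on $V$ follow from $0\le q_i^*\le C$. Write $x=x_k$ and $q=\bar q^{\,x}$. Subtract (14) from the normal equations for $q$, both with $v=q-q^*$. Since $p_iq_i^*=0$,

$$
\|q-q^*\|_\Sigma^2=\sum_ix_i^2(1-t_iq_i)(q_i-q_i^*)-\sum_ip_iq_i .
$$

Now $(1-t_iq_i)(q_i-q_i^*)=(1+t_iq_i^*)q_i-t_iq_i^2-q_i^*$. This gives the identity

$$
\sum_i(1+t_iq_i^*)\,q_i\,x_i^2=D(x)+\sum_ip_iq_i . \tag{18}
$$

By (13) and (12),

$$
\mathbb E_kV(x_{k+1})\le V(x)-2\alpha_k\sum_i(1+t_iq_i^*)\,x_i\,\mathbb E_k\big[q_i^{(k)}(x_i+\zeta_{k,i})\big]+C\alpha_k^2(1+\|x\|^2).
$$

By Lemma C.1, the inner expectation differs from $q_ix_i$ by at most $C\sqrt\eta(|x_i|+\sqrt{\alpha_k}\sigma_i)$. Apply (18), together with $\sum_i|x_i|\sqrt{\alpha_k}\sigma_i\le\|x\|^2+\kappa\alpha_k$ and $\alpha_k\le\sqrt\eta$. ∎

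It remains to control the term $\sum_ip_i\bar q_i^{\,x_k}$ in (17). The next lemma shows that no eigenvalue of the preconditioner can stay appreciably negative on average. Its constants do not depend on how small $\sigma_i$ is.

**Lemma C.4 (Average positivity).** *For every $T\ge2$ there is $\eta_T>0$, depending only on $(T,m,\kappa,B,\omega)$, such that for $\eta\le\eta_T$ and every $i$,*

$$
\liminf_{N\to\infty}\big\langle\mathbb E\,\bar q_i^{\,x_k}\big\rangle_N\ge-C\,\frac{\log T}{T}.
$$

*Proof.* Constants $C_T$ may also depend on $T$. Divide the iterations into consecutive blocks $n\le k<n'$ with $T\le\sum_{k=n}^{n'-1}\alpha_k\le T+1$. By (3),

$$
\alpha_k/\alpha_{k+1}\le1+\eta\alpha_k . \tag{19}
$$

For small $\eta_T$, we therefore have $\alpha_n/2\le\alpha_k\le\alpha_n$ on each block, and $n'-n\le2(T+1)/\alpha_n$.

In Steps 1–3 we fix a block and condition on the samples before step $n$. Put $a=1+\|x_n\|$.

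*Step 1: a deterministic reference path.* Let $h(x)=H\bar q^{\,x}(H)x$. Define $\hat x_n=x_n$ and $\hat x_{k+1}=\hat x_k-\alpha_kh(\hat x_k)$. By (13),

$$
x_{k+1}=x_k-\alpha_kh(x_k)-\alpha_kH\bar q^{\,x_k}(H)\zeta_k-\alpha_kH\big(q^{(k)}-\bar q^{\,x_k}\big)(H)g_k .
$$

Gronwall's inequality and (12) give $\mathbb E\|x_k\|\le C_Ta$. The third term on the right is a martingale difference, and its partial sums have $L^2$ norm at most $C_T\sqrt\eta$. By (15), the last term has $L^1$ norm at most $C_T\alpha_k\sqrt\eta\,a$. Since $h$ is Lipschitz, Gronwall's inequality gives $\mathbb E\|x_k-\hat x_k\|\le C_T\sqrt\eta\,a$.

Set

$$
U_k=\lambda_iq_i^{(k)},\qquad \bar U_k=\lambda_i\bar q_i^{\,x_k},\qquad u_k=\lambda_i\bar q_i^{\,\hat x_k}.
$$

All three are bounded by $C$, and $u_k$ is deterministic under our conditioning. Lemma C.1 gives the first estimate below, and boundedness then gives the second:

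$$
\mathbb E|\bar U_k-u_k|+\mathbb E|U_k-u_k|\le C_T\sqrt\eta\,a,\qquad \|U_k-u_k\|_{L^4}\le C_T\eta^{1/8}a . \tag{20}
$$

*Step 2: comparison at the scale of the noise.* Put

$$
X_k=\frac{x_{k,i}}{\sigma_i\sqrt{\alpha_n}},\qquad Z_k=\frac{\zeta_{k,i}}{\sigma_i},\qquad s_k=\frac{\alpha_k}{\sqrt{\alpha_n}} .
$$

Then $\sum_ks_k^2\le T+1$, $s_k\le\sqrt\eta$, and $X_{k+1}=(1-\alpha_kU_k)X_k-s_kU_kZ_k$. By (16),

$$
s_k\big|\mathbb E_k[U_kZ_k]\big|\le C\sqrt\eta\,\alpha_k(1+|X_k|). \tag{21}
$$

Define $\hat X_n=X_n$ and $\hat X_{k+1}=(1-\alpha_ku_k)\hat X_k-s_ku_kZ_k$. Then $\|\hat X_k\|_{L^2}\le C_T(1+|X_n|)$. The error $e_k=X_k-\hat X_k$ satisfies

$$
e_{k+1}-e_k=-\alpha_kU_ke_k-\alpha_k(U_k-u_k)\hat X_k-s_k(U_k-u_k)Z_k .
$$

By (20), the middle term has $L^1$ norm at most $C_T\alpha_k\eta^{1/8}a(1+|X_n|)$. The conditional mean of the last term is bounded by (21), where $|X_k|\le|e_k|+|\hat X_k|$. The partial sums of its centered part have $L^2$ norm at most $C_T\eta^{1/8}a$, by (20) and $\mathbb EZ_k^4\le B$. Gronwall's inequality now gives

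$$
\mathbb E|e_{n'}|\le C_T\eta^{1/8}a\,(1+|X_n|). \tag{22}
$$

Since $|X_n|$ may be arbitrarily large, we also need a pathwise lower bound on $1+|X_{n'}|$. Let

$$
M_k=\sum_{j=n}^{k-1}s_j\big(U_jZ_j-\mathbb E_j[U_jZ_j]\big),\qquad M^*=\max_{n\le k\le n'}|M_k|,\qquad Y_k=X_k+M_k .
$$

Doob's inequality gives $\mathbb EM^*\le C_T$. By (21), $|Y_{k+1}-Y_k|\le C\alpha_k(1+M^*+|Y_k|)$. Hence

$$
1+M^*+|Y_{k+1}|\ge(1-C\alpha_k)(1+M^*+|Y_k|),
$$

and iterating over the block yields

$$
1+|X_n|\le C_T(1+M^*)(1+|X_{n'}|). \tag{23}
$$

Let $f(s)=\log(1+s^2)$. The function $\sqrt{1+s^2}$ is $1$-Lipschitz, and $\log(1+s)\le\sqrt s$ for $s\ge0$. With (23), this gives

$$
f(\hat X_{n'})-f(X_{n'})\le2\Bigg(\frac{|e_{n'}|}{\sqrt{1+X_{n'}^2}}\Bigg)^{1/2}\le C_T\Big(\frac{|e_{n'}|\,(1+M^*)}{1+|X_n|}\Big)^{1/2}.
$$

By Cauchy–Schwarz and (22),

$$
\mathbb Ef(X_{n'})\ge\mathbb Ef(\hat X_{n'})-C_T\eta^{1/16}a . \tag{24}
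$$

*Step 3: growth of the reference process.* We have $\hat X_{n'}=\Pi X_n-\sum_kb_kZ_k$, with deterministic coefficients

$$
\Pi=\prod_{k=n}^{n'-1}(1-\alpha_ku_k),\qquad b_k=s_ku_k\prod_{k<j<n'}(1-\alpha_ju_j).
$$

The sum of the $b_k$ telescopes to $(1-\Pi)/\sqrt{\alpha_n}$. By Cauchy–Schwarz,

$$
\nu:=\sum_kb_k^2\ge\frac{(1-\Pi)^2}{2(T+1)} .
$$

Thus $\Pi^2\le2+2(1-\Pi)^2\le4(T+1)(1+\nu)$, and so

$$
1+\nu+\Pi^2X_n^2\ge\frac{\Pi^2(1+X_n^2)}{4(T+1)} . \tag{25}
$$

Following Lindeberg, replace the $Z_k$ one at a time by independent standard Gaussians. The first two moments agree and $f'''$ is bounded. By Taylor's theorem, $\mathbb Ef(\hat X_{n'})$ changes by at most $C\sum_k|b_k|^3\le C_T\sqrt\eta$.

Every Gaussian variable $G$, centered or not, satisfies

$$
\mathbb Ef(G)\ge\log(1+\mathbb EG^2)-C_0
$$

with an absolute constant $C_0$. To see this, write $G=sG'$ with $\mathbb EG'^2=1$, so that $1+G^2\ge(1+s^2)\min\{1,G'^2\}$. Either $G'$ has variance at least $1/4$, or its mean has absolute value at least $\sqrt3/2$. In both cases its law on $[-\frac12,\frac12]$ has density bounded by an absolute constant. This bounds $\mathbb E\log\min\{1,G'^2\}$ from below.

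Combining these facts with (25), we get

$$
\mathbb Ef(\hat X_{n'})\ge f(X_n)+2\log\Pi-C\log T-C_T\sqrt\eta .
$$

Also, $\log\Pi\ge-\sum_k\alpha_ku_k-C_T\eta$. By (20) and (24), it follows that

$$
2\sum_{k=n}^{n'-1}\alpha_k\,\mathbb E\bar U_k\ge f(X_n)-\mathbb Ef(X_{n'})-C\log T-C_T\eta^{1/16}a . \tag{26}
$$

*Step 4: summing over blocks.* Expectations are now unconditional. Let

$$
L_n=\mathbb E\log\big(1+x_{n,i}^2/(\sigma_i^2\alpha_n)\big)\ge0 .
$$

Since $\alpha_{n'}\le\alpha_n$, the first two terms on the right of (26) have expectation at least $L_n-L_{n'}$. These differences telescope. Jensen's inequality, Lemma C.2 and (19) give $L_n\le\mathcal O(1)+\eta\sum_{k<n}\alpha_k$. The $\mathcal O(1)$ term may depend on the problem and the run, but not on $n$.

Sum (26) over the complete blocks up to $N$, and divide by $\sum_{k\le N}\alpha_k$. The last incomplete block contributes at most $C(T+1)$ to the sum. Using Lemma C.2 to bound $\mathbb Ea$ on late blocks, we obtain

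$$
2\liminf_N\langle\mathbb E\bar U_k\rangle_N\ge-\eta-C\frac{\log T}{T}-C_T\eta^{1/16}.
$$

Choose $\eta_T$ so that $\eta_T+C_T\eta_T^{1/16}\le1/T$, and recall that $\lambda_i\ge1$. ∎

### C.2 Proofs of the main results

#### C.2.1 Proof of Lemma 3.1

Apply (11) to $q^*$. Each $\theta_j$ lies in $(\tau,\kappa]$. If $\tau=0$, then $q^*(0)=\sum_j1/\theta_j\ge1/\kappa$. If $\tau>0$, then $\tau q^*(0)=1-\prod_j(1-\tau/\theta_j)\ge\tau/\kappa$. We may therefore define

$$
v^*(\lambda)=\frac{q^*(0)-q^*(\lambda)}{\lambda\,q^*(0)},\qquad\text{so that}\qquad \frac1\lambda=v^*(\lambda)+\frac{q^*(\lambda)}{\lambda\,q^*(0)} . \tag{27}
$$

Here $v^*\in\mathcal P$ and $|v^*|\le C$. By (14),

$$
\sum_i\frac{p_i}{\lambda_i}=\sum_ip_iv_i^*=-\sum_i\sigma_i^2(1-t_iq_i^*)v_i^* . \tag{28}
$$

The right side does not depend on the choice of multipliers.

Large constant polynomials are strictly feasible in (4), so $\mathcal E$ is finite and convex on $\mathbb R$. The subgradients of the optimal value of a convex program with respect to its constraint levels are its optimal multipliers (Rockafellar, 1970, §29). The multipliers of the constraints $\lambda_iq_i\ge c$ at $c=0$ are $p_i/\lambda_i$. Hence $\partial\mathcal E(0)$ consists of the sums $\sum_ip_i/\lambda_i$, and by (28) it is a single point. This proves (5), and shows that

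$$
2\Phi=\sum_ip_i/\lambda_i . \tag{29}
$$

Put $P=\sum_ip_i\in[2\Phi,2\kappa\Phi]$ and $u=q^*-q^0$. By (10) and (14), $\langle u,v\rangle_\Sigma=\sum_ip_iv_i$ for all $v\in\mathcal P$. Taking $v=u$ gives $\omega|u|^2\le CP|u|$. Since $q_i^*\ge0$, it follows that $-\hat c\le C|u|\le CP$.

Conversely, $\|u\|_\Sigma^2=-\sum_ip_iq_i^0\le P[-\hat c]_+$, while $P=\langle u,1\rangle_\Sigma\le C\|u\|_\Sigma$. Hence $P\le C[-\hat c]_+$. ∎

#### C.2.2 Proof of Theorem 3.2

Here $q^*=q^0$ and $p=0$. Taking $v=1$ in (10) shows that some $t_iq_i^0\le1$, so $\hat c\le1$. Moreover,

$$
D(x)\ge\sum_ix_i^2q_i^0\ge\hat c\,\|x\|^2/\kappa .
$$

For $\eta\le\hat c^2/C$ with $C$ large, (17) therefore gives

$$
\mathbb EV(x_{k+1})\le(1-\rho\alpha_k)\,\mathbb EV(x_k)+C_1\alpha_k^2,
$$

where $\rho=\hat c/C_1$, $\eta\le\rho/2$, and $C_1\ge1$ depends only on $(m,\kappa,B,\omega)$. By (19), $\alpha_{k+1}\ge\alpha_k(1-\rho\alpha_k/2)$. Hence

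$$
(1-\rho\alpha_k)\frac{2C_1\alpha_k}{\rho}+C_1\alpha_k^2\le\frac{2C_1\alpha_{k+1}}{\rho}.
$$

By induction, $\mathbb EV(x_k)\le\prod_{j<k}(1-\rho\alpha_j)V(x_1)+2C_1\alpha_k/\rho$. The theorem follows because $V(x_k)$ and $F(w_k)-F_*$ agree up to a factor $C$. ∎

#### C.2.3 Proof of Theorem 3.3

Take expectations in (17), sum over $k\le N$, and divide by $\sum_{k\le N}\alpha_k$. For $\eta\le\eta_T$, Lemmas C.2 and C.4 and the bound $\sum_ip_i\le C$ give

$$
\limsup_N\langle\mathbb ED(x_k)\rangle_N\le\Delta:=C\Big(\frac{\log T}{T}+\sqrt\eta\Big). \tag{30}
$$

We now bound the three quantities in the theorem in terms of $D$. By its definition and Assumption 3,

$$
x^\top q^*(H)x\le D(x),\qquad |\bar q^{\,x}-q^*|\le C\sqrt{D(x)} .
$$

For the loss, write $q=\bar q^{\,x}$. The normal equations with $v=v^*$ give

$$
\sum_ix_i^2v_i^*=\sum_ix_i^2t_iq_iv_i^*-\sum_i\sigma_i^2(1-t_iq_i)v_i^* .
$$

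Combining this with (27)–(29), we find

$$
\sum_i\frac{x_i^2}{\lambda_i}-2\Phi=\sum_ix_i^2t_iq_iv_i^*+\langle q-q^*,v^*\rangle_\Sigma+\sum_i\frac{x_i^2q_i^*}{\lambda_iq^*(0)} .
$$

The three terms are at most $C\|x\|\sqrt{D(x)}$, $C\sqrt{D(x)}$ and $CD(x)$ in absolute value.

By Cauchy–Schwarz, (15), (30) and Lemma C.2, each left side of (6)–(8) is at most $C(\Delta+\sqrt\Delta)$. Choosing first $T$ large and then $\eta$ small makes this at most $\varepsilon$.

Finally, suppose $\Phi>\varepsilon$, and let $\Omega$ be the event $\{w_k\to w^*\}$. On $\Omega$, the average $\langle|F(w_k)-F_*-\Phi|\rangle_N$ tends to $\Phi$. Fatou's lemma and (6) give $\mathbb P(\Omega)\le\varepsilon/\Phi$. This holds for every starting point, and every tail of an admissible schedule is admissible. By the Markov property, $\mathbb E_n[\mathbf 1_\Omega]\le\varepsilon/\Phi<1$ for all $n$. These conditional expectations converge almost surely to $\mathbf 1_\Omega$ by Lévy's zero–one law. Hence $\mathbb P(\Omega)=0$. ∎

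#### C.2.4 Proof of Theorem 3.4 and of (9)

In this subsection we keep $K$ explicit. If $m=1$, then $q^0$ is a positive constant, so $\Phi=0$.

*Upper bound.* We split the residual polynomial at its smallest root, a device familiar from the regularization theory of CG (Hanke, 1995). By (11),

$$
r(t):=1-t\,q^*(t-\tau)=\prod_{j=1}^m(1-t/\theta_j),\qquad \tau<\theta_1\le\dots\le\theta_m .
$$

Define

$$
\tilde r(t)=\prod_{j=2}^m(1-t/\theta_j),\qquad \psi(t)=\frac{1+r(t)}{2}-\tilde r(t).
$$

Since $\psi(0)=0$, the polynomial $v(\lambda)=\psi(\lambda+\tau)/(\lambda+\tau)$ belongs to $\mathcal P$.

Suppose $p_i>0$. Then $r(t_i)=1$, which forces $t_i>\theta_1$ because $r<1$ on $(0,\theta_1]$. Hence $\tilde r(t_i)=\theta_1/(\theta_1-t_i)$, and

$$
v_i=\frac1{t_i-\theta_1}\ge\frac1{\lambda_i}.
$$

Next, $r\psi\ge-\frac18$ on $(0,\infty)$:

- For $t\ge\theta_1$, we have $r\tilde r\le0$, so $r\psi\ge\frac12r(1+r)\ge-\frac18$.
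- For $0<t<\theta_1$, we have $r\ge0$ and $\tilde r\le1$, so $r\psi\ge\frac12r(r-1)\ge-\frac18$.

By (29) and (14),

$$
2\Phi\le\sum_ip_iv_i=-\sum_i\frac{\sigma_i^2}{t_i}\,r(t_i)\psi(t_i)\le\frac K8 .
$$

*An explicit family.* Let $\tau=0$ and $\Sigma=\sigma^2H$, so that $K=\sigma^2d$. Let $H$ have distinct eigenvalues $z_0,\dots,z_m$, with multiplicities $\pi_0d,\dots,\pi_md$. Put

$$
\ell_j=\prod_{l\ne j}\frac{z_l}{z_l-z_j},\qquad b=\frac{1-\ell_0}{\sum_{j\ge1}\ell_j^2/\pi_j}.
$$

By Lagrange interpolation, $\varphi(0)=\sum_j\ell_j\varphi(z_j)$ for every polynomial $\varphi$ of degree at most $m$. Let $r$ be the polynomial of degree at most $m$ with $r(z_0)=1$ and $r(z_j)=b\ell_j/\pi_j$ for $j\ge1$. Then $r(0)=1$, so $r(\lambda)=1-\lambda q(\lambda)$ for some $q\in\mathcal P$. For $v\in\mathcal P$ and $\varphi(\lambda)=\lambda v(\lambda)$,

$$
\sum_{j=0}^m\pi_jr(z_j)\varphi(z_j)+(b\ell_0-\pi_0)\varphi(z_0)=b\,\varphi(0)=0 .
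$$

Suppose that $r(z_j)\le1$ for all $j$ and that $b\ell_0\ge\pi_0$. Then $q$ is feasible, and the last identity is (14) with nonnegative multipliers supported at $z_0$. By convexity, $q=q^*$, and (29) gives

$$
\Phi=\tfrac K2\,(b\ell_0-\pi_0). \tag{31}
$$

For Section 4.1, take $(z_0,z_1,z_2)=(4,1,2)$. Then $(\ell_0,\ell_1,\ell_2)=(\frac13,\frac83,-2)$ and $b=3n/(50d)$. Thus $r(1)=\frac4{25}$ and $r(2)=-\frac3{25}$, and (9) follows.

*Sharpness.* Let $m\ge2$. Take $z_0=L$, $z_1=1$, $z_2=L-3$, and $z_j=jL'$ for $3\le j\le m$, where $L$ and $L'$ are large integers. Letting first $L'\to\infty$ and then $L\to\infty$ gives

$$
(\ell_0,\ell_1,\ell_2)\to\big(\tfrac13,1,-\tfrac13\big),\qquad \ell_j\to0\ \ (j\ge3),\qquad \Lambda:=\sum_{j\ge1}|\ell_j|\to\tfrac43 .
$$

Choose a small rational $\pi_0>0$, and set $\pi_j=(1-\pi_0)|\ell_j|/\Lambda$ for $j\ge1$. Then $b=(1-\pi_0)(1-\ell_0)/\Lambda^2$, and $|r(z_j)|=(1-\ell_0)/\Lambda\to\frac12$ for $j\ge1$. So (31) applies. Letting also $\pi_0\to0$,

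$$
\frac\Phi K\to\frac12\cdot\frac{\frac13\cdot\frac23}{(4/3)^2}=\frac1{16}.
$$

For each choice of the parameters, the $\pi_j$ are positive rationals, so they are realized in arbitrarily large dimensions. With Gaussian noise, increasing $d$ sends $\delta$ to zero and leaves $\kappa$, $B$, $\omega$ and $\Phi/K$ unchanged. ∎

#### C.2.5 Proof of Proposition 4.1

Again let $K=1$, and put $\tilde q=q[(\sigma_1^2,\dots,\sigma_{d-1}^2,0)]$. Since $\sigma_d^2\le\delta$, Assumption 3 gives

$$
\sum_{i<d}\sigma_i^2t_iv_i^2\ge(\omega-C\delta)|v|^2\qquad(v\in\mathcal P).
$$

For small $\delta$, at least $m$ distinct eigenvalues therefore carry weight. So (11) holds for $\tilde q$ with $m$ roots, each at most $t_{d-1}$. As $m$ is even,

$$
1-t_d\tilde q_d=\prod_{j=1}^m\Big(\frac{t_d}{\theta_j}-1\Big)\ge2^m\ge4,
$$

and hence $\tilde q_d\le-3/\kappa$.

The normal equations for $q^0$ and $\tilde q$ give $\langle q^0-\tilde q,v\rangle_\Sigma=\sigma_d^2(1-t_d\tilde q_d)v_d$ for all $v\in\mathcal P$. Taking $v=q^0-\tilde q$ shows that $|q^0-\tilde q|\le C\delta$. For small $\delta$, we conclude that $\hat c\le\lambda_dq_d^0\le-1/\kappa$. Lemma 3.1 now gives $\Phi\ge K/C$. ∎
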